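# A Sampling Theorem for Learning Continuous-Time Markov Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a Markov generator is usually learned from a trajectory recorded at equal time steps. We determine exactly which observation schedules allow it to be learned. Given one stationary trajectory observed with arbitrary gaps $\tau_1,\tau_2,\dots$, the spectrum of every regular generator can be learned if and only if

$$\sum_i \frac{\sin^2(\omega\tau_i)}{\tau_i}\,e^{-\kappa\tau_i}=\infty\qquad\text{for all }\omega,\kappa>0. \tag{$\star$}$$

The proof rests on a finite-sample bound whose constants do not depend on the schedule. For bounded gaps, a lower bound matches it schedule by schedule. A timing jitter of order $n^{-1/2}$ already removes aliasing, and eigenvalues are then recovered at the parametric rate. For bounded gaps, $(\star)$ also decides whether the whole resolvent can be learned, with no assumption on eigenfunctions. Partial observation changes the answer. If the gaps are drawn from $k$ rationally independent values, the observed law is learnable for all generators of sector angle $\theta$ exactly when $\theta\le\frac\pi2(1-\frac1k)$.

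## 1 Introduction

The eigenvalues of the generator of a Markov process give its relaxation rates and oscillation frequencies. The eigenfunctions describe its slow variables and metastable states. Estimating them from data is a basic task in molecular dynamics, climate science and finance.

Most guarantees for this task require equally spaced observations. Real records contain bursts, jitter and long interruptions, so no two observed transitions need share a transfer operator. Irregularity can also help, because equal spacing confuses frequencies that differ by a multiple of the sampling frequency. We ask what can be learned from a given schedule, and how accurately.

**Related work.** Kernel methods have spectral guarantees at a fixed lag (Kostic et al., 2023). Kostic et al. (2025), the starting point of this paper, learn the resolvent of a sectorial generator by discretizing its Laplace transform. They allow non-uniform times for independent trajectories on a common fine grid. They leave open the cases of one non-uniformly sampled trajectory and of partial observation. The later Toeplitz framework (Kostic et al., 2026) and the quadrature rates of Castillo (2026) also use equal spacing, as does low-frequency inference for diffusions (Gobet et al., 2004; Nickl, 2024). At a fixed lag, Christensen (2017) estimates a principal eigenvalue at the parametric rate.

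Shapiro and Silverman (1960) and Masry (1978) showed that random sampling can remove aliasing from power spectra. For aliasing in linear models and finite chains, see Hansen and Sargent (1983) and Singer and Spilerman (1976). Irregular times have been treated for parametric models (Robinson, 1977; Duffie and Glynn, 2004) and for scalar diffusions with i.i.d. gaps (Chorowski and Trabs, 2016). Askham and Kutz (2018) and Cho and Sowers (2026) give Koopman algorithms for uneven times. To our knowledge, no earlier work characterizes the schedules from which a nonparametric class of generators can be learned.

Our estimator builds on two known ideas: martingale estimating equations formed from eigenfunctions (Kessler and Sørensen, 1999), and locating spectra by minimizing a residual (Colbrook and Townsend, 2024). The necessity of $(\star)$ follows the pattern of Kakutani (1948).

**Contributions.** We prove a two-sided bound on an empirical residual for every schedule (Theorem 6.1), together with a statistical lower bound (Proposition 6.2). These yield the criterion $(\star)$ (Theorem 6.3). For bounded gaps we extend the criterion to the full resolvent, without requiring eigenfunctions to lie in the hypothesis space (Theorem 6.4). Finally, we find the exact criterion for partially observed processes under renewal sampling (Theorem 6.5).

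| Aspect | Chorowski and Trabs (2016) | Kostic et al. (2025) | Kostic et al. (2026) | This paper |
|---|---|---|---|---|
| Non-reversible processes | no | yes | yes | yes |
| Gaps along one trajectory | i.i.d. | equal | equal | arbitrary |
| Guarantee | minimax for coefficients | at best $n^{-1/3}$, plus rank bias | consistency | optimal eigenvalue error for each bounded-gap schedule |
| Exact condition on the schedule | no | no | no | yes |

*Table 1. Spectral learning from a single trajectory.*

## 2 Background

**Markov theory.** Let $X$ be a stationary Markov process with invariant law $\pi$ on a standard Borel space $\mathcal X$ with at least three points. The transfer operators $A_tf=\mathbb E[f(X_t)\mid X_0=\cdot]$ are assumed to form a strongly continuous semigroup on complex $L^2_\pi$. Its generator is $L$.

**Resolvent operator.** For $\mu>0$, let $R_\mu=(\mu-L)^{-1}=\int_0^\infty e^{-\mu t}A_t\,dt$. The generator is *sectorial with angle* $\theta<\pi/2$ if its numerical range lies in
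$$\mathbb C^-_\theta=\{z:\ \Re z\le0,\ |\Im z|\le-\Re z\,\tan\theta\}.$$
Equivalently, $A_t$ extends to an analytic semigroup of contractions on $\Sigma_\theta=\{t\neq0:|\arg t|<\pi/2-\theta\}$ (see Kato, 1995, Chapter IX).

**Spectral decomposition.** An eigentriple $(\lambda_j,f_j,g_j)$ satisfies $Lf_j=\lambda_jf_j$ and $L^*g_j=\bar\lambda_jg_j$. Families of eigentriples are normalized by $\|f_j\|_\pi=1$ and $\langle f_j,g_l\rangle_\pi=\delta_{jl}$. Inner products are linear in the first argument.

## 3 Problem formulation

Fix a real kernel with feature map $\phi$, where $\|\phi(x)\|\le1$. Let $\mathcal H$ be its complexified reproducing kernel Hilbert space. We assume that $\mathcal H$ is separable and dense in $L^2_\pi$ for every $\pi$, as it is for the Gaussian kernel.

Let $S:\mathcal H\to L^2_\pi$ be the injection and $C=S^*S$. With $(u\otimes v)h=\langle h,v\rangle u$, we have
$$\mathbb E[\phi(X_0)\otimes\phi(X_t)]=S^*A_tS.$$

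A *schedule* is a known deterministic sequence $t_0<t_1<\cdots$. We observe $x_i=X_{t_i}$ for $0\le i\le n$, and write
$$\tau_i=t_i-t_{i-1},\qquad \sigma_i=\min(\tau_i,1).$$

The spectrum is *learnable* over a class of processes if there are closed sets $\widehat{\rm Sp}_n$, computed from the data, such that
$$\operatorname{dist}(z,\widehat{\rm Sp}_n)\to\operatorname{dist}(z,{\rm Sp}\,L)\quad\text{in probability}$$
for every $z\in\mathbb C$ and every process in the class. This rules out both missed and spurious eigenvalues.

## 4 Approach and main results

Quadrature of the Laplace transform needs a fine grid of lags. We use instead the identity
$$\mathbb E\big[f_j(x_i)-e^{\lambda_j\tau_i}f_j(x_{i-1})\mid x_{i-1}\big]=0,$$
which is exact for every gap. Its power to separate two candidate eigenvalues is measured by
$$d_n(z,z')^2=\sum_{i\le n}\frac{|e^{z\tau_i}-e^{z'\tau_i}|^2}{\sigma_i}.$$
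Our upper bounds use a version that discounts long gaps, and an effective duration:
$$\bar d_n(z,z')^2=\sum_{i\le n}\frac{|e^{z\tau_i}-e^{z'\tau_i}|^2}{\sigma_i\lceil\tau_i\rceil^2},\qquad N_n(z)=\sum_{i\le n}\frac{\sigma_i\,e^{2\tau_i\Re z}}{\lceil\tau_i\rceil^2}.$$
For bounded gaps, $\bar d_n\asymp d_n$. For any schedule and any $\epsilon>0$,
$$c_\epsilon\, d_n(z-\epsilon,z'-\epsilon)\le\bar d_n(z,z')\le d_n(z,z').$$

The main finite-sample result locates the slow eigenvalues to within a constant in $\bar d_n$. Even for a three-state chain with known eigenfunctions, no method does better than a constant in $d_n$.

To interpret this, suppose that $\tau_i\le\bar\tau$. Put $T=t_n-t_0$ and $I_n(\omega)=\sum_{i\le n}\sin^2(\omega\tau_i)/\tau_i$. The identity $|e^{a+ib}-1|^2=(e^a-1)^2+4e^a\sin^2(b/2)$ gives, on bounded sets,
$$\bar d_n(z,z')^2\asymp T\,|\Re(z-z')|^2+I_n\big(\tfrac12\Im(z-z')\big),\qquad N_n(z)\asymp T. \tag{1}$$
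Also $I_n(\omega)\ge\omega^2T/2$ for $|\omega|\le1/\bar\tau$. Hence the eigenvalue error is $O(T^{-1/2})$ as soon as $I_n$ exceeds a *constant* at the remaining frequencies in the search region.

## 5 Learning algorithms

Fix a bound $\rho$ on the moduli of the slow eigenvalues. Group the gaps into cells $G_k=\{i\le n:\lceil\tau_i\rceil=k\}$, ignoring empty cells. For $i\in G_k$, put $s_i=\tau_i-k+1\in(0,1]$. Equip $\mathbb C^{G_k}$ with the inner product $\langle u,a\rangle=\sum_{i\in G_k}u_i\bar a_i/\sigma_i$. With operations on vectors taken entrywise, define
$$\begin{aligned}
y&=s,& v_k(\zeta)&=\|e^{\zeta y}-1\| &&\text{if }k=1,\\
y&=s-\operatorname{mean}(s),& v_k(\zeta)&=\min_{\beta\in\mathbb C}\|e^{\zeta y}-\beta\| &&\text{if }k\ge2.
\end{aligned}$$

**Algorithm 1 (filters).**

1. Cover the disc $|\zeta|\le2\rho$ by closed subsets $Z_1,\dots,Z_m$ of diameter at most $e^{-6\rho}/8$.
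2. For each cell, let $\zeta_l$ minimize $v_k$ on $Z_l$.
3. Apply Gram–Schmidt to $\sigma=(\sigma_i)_{i\in G_k}$, followed by $e^{\zeta_ly}-1$ and $ye^{\zeta_ly}$ for $l\le m$. Call the resulting orthonormal family $\mathcal B_k$.

Step 2 places the filters where the schedule is closest to aliasing. The number of filters per cell depends only on $\rho$, which keeps the total noise bounded. We have not optimized this number.

**Algorithm 2 (residual at $z$).**

1. For $a\in\mathcal B_k$, form
$$\widehat D_a(z)h=\sum_{i\in G_k}\frac{\bar a_i}{\sigma_i}\,e^{-zs_i}\big(h(x_i)-e^{z\tau_i}h(x_{i-1})\big)\,\phi(x_{i-1}).$$
2. Stack these operators as $\widehat D(z)h=(k^{-1}\widehat D_a(z)h)_{k,\,a\in\mathcal B_k}$.
3. With $\|h\|_n^2=\sum_i\sigma_i|h(x_{i-1})|^2/\sum_i\sigma_i$, return
$$\widehat\varrho(z)=\min_{\|h\|_n=1}\big(\|\widehat D(z)h\|^2+\|h\|_{\mathcal H}^2\big)^{1/2}$$
and a minimizer $\widehat h_z$.

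The minimizer lies in the span of $\phi(x_0),\dots,\phi(x_n)$, so step 3 is a Hermitian generalized eigenvalue problem of size at most $n+1$. Each filter acts on the samples by a bidiagonal matrix. The state dimension enters only through the Gram matrix.

## 6 Statistical learning guarantees

We use three assumptions.

- **(SG)** *Spectral gap.* For some $w>0$, $\|A_tf\|_\pi\le e^{-wt}\|f\|_\pi$ whenever $\int f\,d\pi=0$.
- **(KD)** *Kernel in the domain.* $S\mathcal H\subset\operatorname{dom}L$ and $\|LS\|_{\rm HS}\le B$.
- **(SM)** *Slow modes at level $\Lambda$.* There are eigentriples $(\lambda_j,f_j,g_j)_{j\le r}$ with $|\lambda_j|\le\rho$ and $\|f_j\|_{\mathcal H},\|g_j\|_{\mathcal H}\le B$, such that $\|A_tf\|_\pi\le e^{-\Lambda t}\|f\|_\pi$ whenever $f\perp g_1,\dots,g_r$ in $L^2_\pi$.

A process is **regular** if it satisfies (SG), (KD), and (SM) for every $\Lambda$. The parameters $r,\rho,B$ may depend on $\Lambda$ and need not be known.

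By Lemma A.1, (SM) holds at every level for sectorial generators with compact resolvent and a complete biorthogonal eigensystem in $\mathcal H$. Regular processes include irreducible finite chains and smooth elliptic diffusions on a torus, provided the generator has no Jordan blocks. On the $d$-torus one can use a Sobolev kernel of order above $2+d/2$.

**Theorem 6.1 (every schedule).** *Assume (SG), (KD) and (SM). Let $\eta>0$, $\delta\in(0,1)$ and*
$$W=\{z:|z|\le\rho,\ \eta-\Lambda\le\Re z\le0\},\qquad \bar d_n(z)=\min_{j\le r}\bar d_n(z,\lambda_j).$$
*There is a constant $K$, depending only on $w,B,r,\rho,\eta,\delta$, with the following property. For every schedule with $\sum_{i\le n}\sigma_i\ge K$, with probability at least $1-\delta$, for all $z\in W$,*
$$K^{-1}\min\big\{1+\bar d_n(z),\,N_n(z)^{1/4}\big\}\le\widehat\varrho(z)\le K\big(1+\bar d_n(z)\big). \tag{2}$$
*On the same event, for every $j\le r$,*
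$$\operatorname{dist}_{L^2_\pi}\big(\widehat h_z,\ker(L-\lambda_j)\big)\le K\widehat\varrho(z)\Big(N_n(z)^{-1/4}+\sum_{l:\,\lambda_l\ne\lambda_j}\frac1{1+\bar d_n(z,\lambda_l)}\Big). \tag{3}$$

*Proof sketch.* The operator $\widehat D(z)$ fluctuates by $O(1)$ for every schedule. Testing its mean against $g_j$ bounds the $j$th slow component of $h$. Testing against the fast component bounds what remains. See Appendix C.1. $\square$

Once $N_n>K^8$ on $W$, the set $\{z\in W:\widehat\varrho(z)\le K\}$ contains every eigenvalue in $W$. It also lies within $\bar d_n$-distance $K^2$ of the spectrum. The next result shows that a radius of constant order is unavoidable.

**Proposition 6.2 (lower bound).** *For each $\lambda=-\kappa+i\omega$ with $\kappa>0$ and $|\omega|\le\kappa/2$, there is a regular three-state process with uniform invariant law, spectrum $\{0,\lambda,\bar\lambda\}$ and sector angle $\arctan(|\omega|/\kappa)$. For every schedule and any two such values $\lambda,\lambda'$, the laws of the data satisfy*
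$$\operatorname{KL}(\mathbb P_{\lambda'}\,\|\,\mathbb P_\lambda)\le\frac{2\,d_n(\lambda,\lambda')^2}{1-e^{-\kappa/8}}. \tag{4}$$
*Suppose the right side is at most $1/2$. Then a random set that contains $\lambda'$ with probability at least $0.9$ under $\mathbb P_{\lambda'}$ contains it with probability at least $0.4$ under $\mathbb P_\lambda$.*

These two results give the main theorem. It puts no upper or lower bound on the gaps.

**Theorem 6.3 (sampling theorem).** *For any schedule, the spectrum is learnable over all regular processes if and only if $(\star)$ holds.*

For bounded gaps, (SM) can be dropped and the whole resolvent recovered. Jordan blocks, continuous spectrum and eigenfunctions outside $\mathcal H$ are all allowed.

**Theorem 6.4 (the resolvent).** *Fix $\theta\in(0,\pi/2)$, $\mu>0$ and a schedule with bounded gaps. Let $\mathcal M_\theta$ be the class of processes of sector angle $\theta$ that satisfy (SG) and (KD). The following are equivalent.*

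1. *Condition $(\star)$ holds.*
2. *There are estimators $\widehat G_n:\mathcal H\to\mathcal H$ such that $S\widehat G_nS^*\to R_\mu$ strongly on $L^2_\pi$, almost surely, for every process in $\mathcal M_\theta$.*
3. *There are estimators such that $\|S\widehat G_nS^*-R_\mu\|_{L^2_\pi\to L^2_\pi}\to0$ almost surely, for every process in $\mathcal M_\theta$ with compact resolvent.*

**Partial observation.** Suppose now that only $Y_t=o(X_t)\in\mathbb R^d$ is recorded, where $d\ge2$. The hidden state space and the measurable map $o$ are unknown. The gaps are observed, independent of $X$, and i.i.d. with law $\nu$ on $(0,\infty)$. Let $\Gamma$ be the set of nonempty finite sums of points of the support of $\nu$ in $(0,\infty)$.

We call the law of $Y$ *learnable* if every moment $\mathbb E\prod_jh_j(Y_{u_j})$, with finitely many bounded measurable $h_j$, has a consistent estimator.

**Theorem 6.5 (hidden states).** *Let $\theta\in(0,\pi/2)$. The law of $Y$ is learnable over all $(X,o)$ with sector angle $\theta$ and (SG) if and only if*
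$$\sum_{s\in\Gamma}(1+s)^{-\pi/(\pi-2\theta)}=\infty. \tag{5}$$
*If $\nu$ has finite support, spanning a space of dimension $k$ over $\mathbb Q$, then (5) is equivalent to $\theta\le\frac\pi2(1-\frac1k)$.*

**Comparison to other approaches.** The eigenvalue bound of Kostic et al. (2025) is a rank bias plus $n^{-\alpha/(3\alpha+2\beta)}$ up to logarithms, where $\alpha,\beta$ are their regularity and capacity exponents. For a fixed equal gap of at most $1/\rho$, (1) and (2) give $n^{-1/2}$, with no rank bias or discretization bias. We need no capacity condition. We do add (KD), and for non-normal generators we require the slow left eigenfunctions to lie in $\mathcal H$.

## 7 Examples

**Vanishing jitter.** For $\tau_i=1+i^{-a}$ with $a>0$, condition $(\star)$ holds exactly when $a\le1/2$.

For a finite record, take $\tau_i=1+(-1)^i\epsilon$ with $\epsilon$ small. Then $I_n(\omega)\gtrsim n\epsilon^2$ on $[1/2,\rho]$, while $I_n(\pi)\lesssim n\epsilon^2$. If $\epsilon$ is a large multiple of $n^{-1/2}$, eigenvalues are recovered at rate $n^{-1/2}$, even beyond the Nyquist frequency. If it is a small multiple, Proposition 6.2 gives eigenvalues $2\pi i$ apart that cannot be reliably distinguished.

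**Shrinking and growing gaps.** Condition $(\star)$ holds for $\tau_i=1/i$ and for $\tau_i=\sqrt{\log(i+1)}$. It fails for $\tau_i=\log(i+1)$. Thus the spectrum can be learnable even when consecutive observations become asymptotically independent.

**Two gap lengths.** Draw the gaps at random from $\{1,\sqrt2\}$. Then $(\star)$ holds almost surely, so full observation suffices at every sector angle. Partial observation suffices exactly up to $45^\circ$. Adding the gap $\sqrt3$ raises this threshold to $60^\circ$.

## 8 Conclusion

One series decides whether a schedule allows the spectrum of a regular Markov generator to be learned. For bounded gaps, its partial sums give the optimal accuracy. With hidden states, the answer depends on both the arithmetic of the gaps and the sector angle.

Some questions remain open. For unbounded gaps, our finite-sample upper and lower bounds differ by the weight $\lceil\tau_i\rceil^{-2}$. The estimators in Theorems 6.4 and 6.5 come without rates or efficient implementations. Sampling times that depend on the state are not covered.

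---

# Supplementary Material

Appendix A proves two facts about the process, Appendix B analyzes the filters, and Appendix C proves the results of Section 6.

## A Background

**Lemma A.1.** *Let $L$ be sectorial with compact resolvent. Suppose it has a biorthogonal family of eigentriples with $f_j,g_j\in\mathcal H$, and that the $g_j$ span a dense subspace of $L^2_\pi$. Then (SM) holds at every level.*

*Proof.* The form domain of $L$ embeds compactly in $L^2_\pi$ (Kato, 1995, Theorem VI.3.3). Suppose that for each $r$ there is a unit vector $u_r\in\operatorname{dom}L$, orthogonal to $g_1,\dots,g_r$, with $-\Re\langle Lu_r,u_r\rangle_\pi<\Lambda$. A subsequence converges to a unit vector orthogonal to every $g_j$, which is impossible.

So for some $r$, we have $\Re\langle Lu,u\rangle_\pi\le-\Lambda\|u\|_\pi^2$ on the invariant subspace $\{g_1,\dots,g_r\}^\perp$. Differentiating $\|A_tu\|_\pi^2$ gives (SM). $\square$

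Under (SG), let $U$ and $V$ be centered Hilbert-valued variables that depend on the path up to time $t$ and from time $t+s$ on, respectively. The Markov property, applied coordinatewise, gives
$$|\mathbb E\langle U,V\rangle|\le e^{-ws}\|U\|_{L^2}\|V\|_{L^2}. \tag{6}$$
Variances of random operators below refer to the Hilbert–Schmidt norm.

**Lemma A.2.** *Assume (SG) and (KD). Let $\xi_i\in\mathcal H$ satisfy $\|\xi_i\|\le1$ and depend only on the path during $[t_{i-1}-\ell,t_{i-1}]$. Put*
$$U_i=\xi_i\otimes(\phi(x_i)-\phi(x_{i-1})),\qquad V_i=\xi_i\otimes\phi(x_{i-1}).$$
*Then, for deterministic scalars $\beta_i$,*
$$\operatorname{Var}\Big(\sum_i\beta_iU_i\Big)+\operatorname{Var}\Big(\sum_i\beta_i\sigma_iV_i\Big)\le c(w,B,\ell)\sum_i|\beta_i|^2\sigma_i.$$

*Proof.* Write $\phi(x_i)-\phi(x_{i-1})=M_i+b_i$, where $b_i$ is the conditional mean given $x_{i-1}$. Since $\|S\|_{\rm HS}\le1$,
$$\|b_i\|_{L^2}=\|(A_{\tau_i}-I)S\|_{\rm HS}\le(2+B)\sigma_i,$$
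$$\mathbb E\|M_i\|^2\le2\operatorname{tr}S^*(I-A_{\tau_i})S\le2(2+B)\sigma_i.$$
The terms $\xi_i\otimes M_i$ are martingale differences, so their contribution satisfies the bound.

The remaining terms, $\xi_i\otimes b_i$ and $\sigma_iV_i$, have $L^2$ norm $O(\sigma_i)$ and depend on the path during $[t_{i-1}-\ell,t_{i-1}]$. By (6), they contribute at most a constant times
$$\sum_{i,j}|\beta_i||\beta_j|\sigma_i\sigma_je^{-w|t_{i-1}-t_{j-1}|}.$$
The intervals $[t_{j-1},t_{j-1}+\sigma_j)$ are disjoint and have length at most one. Hence $\sum_j\sigma_je^{-w|t-t_{j-1}|}\le2e^w/w$ for every $t$. The inequality $2|\beta_i\beta_j|\le|\beta_i|^2+|\beta_j|^2$ finishes the proof. $\square$

## B Analysis of the filters

**Lemma B.1.** *Let $|z|,|\lambda|\le\rho$, and set $u_i=e^{-zs_i}(e^{\lambda\tau_i}-e^{z\tau_i})$ for $i\in G_k$. Then*
$$\sum_{a\in\mathcal B_k}|\langle u,a\rangle|^2\ge\tfrac14\|u\|^2.$$

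*Proof.* We can write
$$v_k(\zeta)^2=\int|e^{\zeta x}-e^{\zeta x'}|^2\,d\gamma(x,x'),\qquad\|y\|^2=\int|x-x'|^2\,d\gamma(x,x').$$
Here $\gamma=\sum_i\sigma_i^{-1}\delta_{(y_i,0)}$ if $k=1$, and $\gamma=(2|G_k|)^{-1}\sum_{i,j}\delta_{(y_i,y_j)}$ if $k\ge2$. On the support of $\gamma$, the numbers $x$, $x'$ and $b=x-x'$ lie in $[-1,1]$.

Let $\zeta=\lambda-z$ belong to $Z_l$. Since $|e^\alpha-1|\ge|\alpha|/4$ for $|\alpha|\le1$,
$$|\zeta-\zeta_l||b|\le4e^{2\rho}|e^{\zeta b}-e^{\zeta_lb}|\le4e^{4\rho}\big(|e^{\zeta x}-e^{\zeta x'}|+|e^{\zeta_lx}-e^{\zeta_lx'}|\big).$$
Take $L^2(\gamma)$ norms and use $v_k(\zeta_l)\le v_k(\zeta)$. This gives
$$|\zeta-\zeta_l|\,\|y\|\le8e^{4\rho}v_k(\zeta).$$
Let $E=\operatorname{span}\mathcal B_k$. It contains the first-order Taylor polynomial of $\zeta\mapsto e^{\zeta y}-1$ at $\zeta_l$. Therefore
$$\operatorname{dist}(e^{\zeta y}-1,E)\le\tfrac12e^{2\rho}|\zeta-\zeta_l|^2\|y\|\le\tfrac12v_k(\zeta).$$

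If $k=1$, then $u=e^{\zeta y}-1$ and $\|u\|=v_1(\zeta)$. If $k\ge2$, then $u=\alpha e^{\zeta y}-\beta$ for some scalars $\alpha,\beta$. In that case $E$ contains the constant vector $\sigma$, and $\|u\|\ge|\alpha|v_k(\zeta)$. In both cases $\operatorname{dist}(u,E)\le\|u\|/2$, which proves the claim. $\square$

## C Statistical learning theory

### C.1 Proof of Theorem 6.1

Implicit constants depend only on $w,B,r,\rho,\eta,\delta$. Let $D(z)=\mathbb E\widehat D(z)$. It stacks, with the weights $k^{-1}$, the operators
$$D_a(z)=\sum_{i\in G_k}\frac{\bar a_i}{\sigma_i}e^{-zs_i}\,S^*(A_{\tau_i}-e^{z\tau_i})S.$$

**Step 1: noise.** Take $\xi_i=\phi(x_{i-1})$ in Lemma A.2. Then
$$\widehat D_a(z)=\sum_{i\in G_k}\frac{\bar a_i}{\sigma_i}\Big[e^{-zs_i}U_i+(e^{-zs_i}-1)V_i+(1-e^{z(k-1)})V_i\Big].$$
Expand the first two terms in powers of $z$. We have $s_i\le\sigma_i\le1$ and $\sum_i|a_i|^2/\sigma_i=1$. So by Lemma A.2, the coefficient of $(-z)^p/p!$ has bounded variance, uniformly in $p$.

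The third term vanishes for $k=1$. For $k\ge2$ it is a scalar of modulus at most two times $\sum_i\bar a_iV_i$, which also has bounded variance. Minkowski's inequality now gives
$$\mathbb E\sup_{z\in W}\|\widehat D_a(z)-D_a(z)\|^2\lesssim1.$$
Since $|\mathcal B_k|\le2m+1$ and $\sum k^{-2}<\infty$, the same bound holds for $\widehat D-D$.

Lemma A.2 also applies to $\widehat C=\sum\sigma_iV_i/\sum\sigma_i$, for which $\langle\widehat Ch,h\rangle=\|h\|_n^2$. By Markov's inequality, with probability at least $1-\delta$,
$$\sup_{z\in W}\|\widehat D(z)-D(z)\|\lesssim1,\qquad\|\widehat C-C\|\lesssim\Big(\sum_i\sigma_i\Big)^{-1/2}. \tag{7}$$

Work on this event. Fix $z\in W$ and $h\in\mathcal H$, and put $Q=(\|\widehat D(z)h\|^2+\|h\|_{\mathcal H}^2)^{1/2}$. Then $\|D(z)h\|\lesssim Q$.

**Step 2: slow components.** Let $c_j=\langle h,g_j\rangle_\pi$, and let $u$ be the vector of Lemma B.1 for $\lambda=\lambda_j$. Then
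$$\langle D_a(z)h,g_j\rangle_{\mathcal H}=c_j\langle u,a\rangle,\qquad D_a(z)f_j=\langle u,a\rangle\,Cf_j.$$
Note that $1\le|e^{-zs_i}|\le e^\rho$ and $\|Cf_j\|_{\mathcal H}\le1$. Lemma B.1 and Bessel's inequality, summed over the cells, give
$$|c_j|\,\bar d_n(z,\lambda_j)\le2B\|D(z)h\|,\qquad\|D(z)f_j\|\le e^\rho\,\bar d_n(z,\lambda_j). \tag{8}$$
Also $|c_j|\le B\|h\|_{\mathcal H}$, so
$$|c_j|\lesssim\frac{Q}{1+\bar d_n(z,\lambda_j)}. \tag{9}$$

**Step 3: fast component.** Let $h^\circ=h-\sum_jc_jf_j$. It is orthogonal to every $g_j$ in $L^2_\pi$. By (8) and (9),
$$\|h^\circ\|_{\mathcal H}+\|D(z)h^\circ\|\lesssim Q.$$
Put $T_k=\sum_{i\in G_k}\sigma_i$. The first element of $\mathcal B_k$ is $a=\sigma/\sqrt{T_k}$, and
$$\langle D_a(z)h^\circ,h^\circ\rangle_{\mathcal H}=\frac{e^{z(k-1)}}{\sqrt{T_k}}\sum_{i\in G_k}\big\langle(e^{-z\tau_i}A_{\tau_i}-I)h^\circ,h^\circ\big\rangle_\pi.$$
By (SM), the real part of the $i$th summand is at most
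$$-(1-e^{-\eta\tau_i})\|h^\circ\|_\pi^2\le-(1-e^{-\eta})\sigma_i\|h^\circ\|_\pi^2.$$
Hence
$$\|D_a(z)h^\circ\|\,\|h^\circ\|_{\mathcal H}\gtrsim\sqrt{T_k}\,e^{(k-1)\Re z}\|h^\circ\|_\pi^2.$$
Square this, multiply by $k^{-2}$ and sum over $k$. Since $\sum_kk^{-2}T_ke^{2(k-1)\Re z}\ge N_n(z)$, we obtain
$$\|h^\circ\|_\pi\lesssim Q\,N_n(z)^{-1/4}. \tag{10}$$

**Step 4: conclusion.** We have $N_n(z)\le\sum_i\sigma_i$, so (7), (9) and (10) give
$$\|h\|_n\le\|h\|_\pi+\|\widehat C-C\|^{1/2}\|h\|_{\mathcal H}\lesssim Q\Big(\frac1{1+\bar d_n(z)}+N_n(z)^{-1/4}\Big).$$
This is the lower bound in (2).

For the upper bound take $h=f_j$. By (7) and (8), $Q\lesssim1+\bar d_n(z,\lambda_j)$. By (7), $\|f_j\|_n\ge1/2$ once $\sum_i\sigma_i$ exceeds a constant.

Finally, (9) and (10) applied to $\widehat h_z$ give (3). $\square$

### C.2 Proof of Proposition 6.2

Identify three points of $\mathcal X$ with $\mathbb Z_3$. Let the chain jump by $\pm1$ at rates $\kappa/3\pm\omega/\sqrt3$. Both rates are at least $\kappa/24$.

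The generator is circulant, hence normal, and its eigenvalues are $0,\lambda,\bar\lambda$. By density, $\mathcal H$ realizes every function on the three points. So the chain is regular with $r=3$ and $w=\kappa$, and $B$ stays bounded when $\lambda$ does.

The chain can be constructed with resampling from the uniform law at rate $\kappa/8$. Its transition probabilities therefore satisfy
$$p_t(x,y)\ge\tfrac13(1-e^{-\kappa t/8})\ge\tfrac13(1-e^{-\kappa/8})\min(t,1).$$
Parseval's identity gives
$$\sum_y|p'_t(x,y)-p_t(x,y)|^2=\tfrac23|e^{\lambda't}-e^{\lambda t}|^2.$$
Bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence, and apply the chain rule. This proves (4). The last claim follows from Pinsker's inequality. $\square$

### C.3 Proof of Theorem 6.3

**Necessity.** Suppose the series in $(\star)$ converges for some $\omega,\kappa$. Take $\lambda=-\kappa'$ and $\lambda'=-\kappa'+2i\omega$, with $\kappa'\ge\max(\kappa+1,4\omega)$. Since $\tau_i/\sigma_i\le e^{\tau_i}$,
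$$\sup_nd_n(\lambda,\lambda')^2=4\sum_i\frac{\sin^2(\omega\tau_i)}{\sigma_i}e^{-2\kappa'\tau_i}<\infty.$$
By (4), the divergences stay bounded. So no sequence of tests between the two chains has both error probabilities tending to zero. Their spectra differ, so the spectrum is not learnable.

**Sufficiency.** Since $\sin^2(\tau_i)/\tau_i\le\sigma_i$, condition $(\star)$ implies $\sum_i\sigma_ie^{-\kappa\tau_i}=\infty$ for every $\kappa$. Hence $N_n(z)\uparrow\infty$ for every $z$.

We also have $\bar d_n(z,z')\uparrow\infty$ for distinct $z,z'$ in the closed left half-plane. If their real parts differ, then $|e^{z\tau_i}-e^{z'\tau_i}|\ge c\sigma_ie^{-\kappa\tau_i}$ for some $c,\kappa>0$. If their real parts agree, this modulus equals $2e^{\tau_i\Re z}|\sin(|z-z'|\tau_i/2)|$, and $(\star)$ applies directly. By Dini's theorem, both divergences are uniform on compact sets.

For an integer $q\ge2$, let $K_q$ be a constant for Theorem 6.1 with $\rho=B=q$, $w=\delta=1/q$, $\eta=1$ and all $r\le q$. Let $W_q=\{z:|z|\le q,\ \Re z\le0\}$. For large $n$, let $q_n$ be the largest $q\le n$ such that:

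- $\sum_{i\le n}\sigma_i\ge K_q$;
- $N_n>K_q^8$ on $W_q$;
- $\bar d_n(z,z')>K_q^2$ whenever $z,z'\in W_q$ and $|z-z'|\ge1/q$.

Then $q_n\to\infty$. Run the algorithms with $\rho=q_n$, and set
$$\widehat{\rm Sp}_n=\{z\in W_{q_n}:\widehat\varrho(z)\le K_{q_n}\}.$$

Fix a regular process and $\Lambda>1$. The space $L^2_\pi$ is the direct sum of the invariant subspaces $\operatorname{span}(f_j)$ and $\{g_j\}^\perp$ from (SM). So the spectrum in $\Re z>-\Lambda$ lies among the $\lambda_j$.

For large $n$, (2) applies with probability at least $1-1/q_n$. On that event, in the half-plane $\Re z\ge1-\Lambda$, every spectral point belongs to $\widehat{\rm Sp}_n$, and every point of $\widehat{\rm Sp}_n$ is within $1/q_n$ of the spectrum. Both sets contain $0$, so their nearest points to a given $z_0$ have modulus at most $2|z_0|$. Taking $\Lambda>1+2|z_0|$ completes the proof. $\square$

### C.4 Proof of Theorem 6.4

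If $(\star)$ fails, take $\kappa'$ large in C.3. The two chains then belong to $\mathcal M_\theta$ and have different compact resolvents. This rules out statements 2 and 3.

Assume $(\star)$. It implies $t_n\to\infty$. We first estimate a few operators from the data, and then show that they determine the semigroup continuously.

Call an operator $F$ associated with the process *estimable* if the following holds. For every $\epsilon>0$, some statistic of finitely many observations estimates $S^*FS$ with root mean square error at most $c\epsilon$. The statistic may depend on the schedule but not on the process. The constant $c$ may depend on the process but not on $\epsilon$.

**Lemma C.1.** *The identity is estimable by positive operators, and at least one of the following holds.*

*(a) The operators $A_s$ are estimable for all $s$ in a countable subset of $(0,\infty)$ that generates a dense subgroup of $\mathbb R$.*

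*(b) Both $A_s$ and $LA_s$ are estimable for some $s>0$.*

*Proof.* For the identity, use $\widehat C$ and Lemma A.2.

Let $\mathcal A$ be the set of positive limits of lags $t_j-t_i$ along sequences with $i\to\infty$. It is nonempty because the gaps are bounded, say by $\bar\tau$. By Cauchy's estimates, all derivatives of $t\mapsto A_t$ are locally bounded on $(0,\infty)$.

For $s\in\mathcal A$, average $\phi(x_i)\otimes\phi(x_j)$ over many pairs whose lags are close to $s$ and whose time intervals are at least one unit apart. By (6), this shows that $A_s$ is estimable. If $\mathcal A$ generates a dense subgroup, so does a countable dense subset of it, and (a) holds.

Otherwise $\mathcal A\subset\Delta\mathbb Z$ for some $\Delta>0$. Then $\tau_i=k_i\Delta+\epsilon_i$, with bounded integers $k_i\ge0$ and $\epsilon_i\to0$. Condition $(\star)$ at $\omega=\pi/\Delta$ gives $\sum_i\epsilon_i^2/\tau_i=\infty$. Restrict to the indices with one value $k_i=k$ along which this series still diverges.

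*Case $k\ge1$.* Here $s=k\Delta\in\mathcal A$ and $\sum\epsilon_i^2=\infty$. Choose a finite set $E$ of these indices with $|\epsilon_i|\le\min(\epsilon,s/2)$ and $V=\sum_E\epsilon_i^2\ge\epsilon^{-2}$. Let $\widehat T$ estimate $S^*A_sS$ to accuracy $\epsilon V/\sum_E|\epsilon_i|$, and use the statistic
$$V^{-1}\sum_{i\in E}\epsilon_i\big(\phi(x_{i-1})\otimes\phi(x_i)-\widehat T\big).$$
Replacing $\widehat T$ by its target changes this by $O(\epsilon)$ in $L^2$. After that replacement, the mean is $S^*LA_sS+O(\epsilon)$ by Taylor's formula. The variance is $O(1/V)$ by Lemma A.2.

*Case $k=0$.* Here $\tau_i\to0$ and $\sum\tau_i=\infty$. For each large $i$, choose $j(i)$ with $u_i=t_{i-1}-t_{j(i)}\in[\bar\tau,2\bar\tau]$. The limit points of $u_i$ form a finite subset of $\mathcal A$. So we may restrict further to have $u_i\to s\in\mathcal A$, while keeping $\sum\tau_i=\infty$.

Choose a finite set $E$ with $|u_i-s|+\tau_i\le\epsilon$ and $V=\sum_E\tau_i\ge\epsilon^{-2}$. The statistic
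$$V^{-1}\sum_{i\in E}\phi(x_{j(i)})\otimes\big(\phi(x_i)-\phi(x_{i-1})\big)$$
has mean
$$V^{-1}\sum_{i\in E}S^*(A_{u_i+\tau_i}-A_{u_i})S=S^*LA_sS+O(\epsilon).$$
Its variance is $O(1/V)$ by Lemma A.2. So (b) holds in both cases. $\square$

Let $\mathfrak S$ be the set of analytic maps $t\mapsto P_t$ from $\Sigma_\theta$ to contractions on $\mathcal H$ with $P_{t+u}=P_tP_u$. No condition is imposed at $t=0$.

We use Vitali's theorem (Arendt et al., 2011, Theorem A.5). A uniformly bounded sequence of Banach-valued analytic functions on a domain converges locally uniformly if it converges on a set with an accumulation point in the domain.

**Lemma C.2.** *Let $P,P^q\in\mathfrak S$. Suppose that either*

*(a) $P^q_s\to P_s$ for all $s$ in a subset of $(0,\infty)$ generating a dense subgroup of $\mathbb R$; or*

*(b) $P^q_s\to P_s$ and $\dot P^q_s\to\dot P_s$ for one $s>0$.*

*Then $P^q_t\to P_t$ for all $t>0$. This holds for strong convergence and for norm convergence.*

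*Proof.* (a) Write a positive element $t$ of the subgroup as $a-b$, where $a,b$ are nonempty sums of generators. Then
$$(P^q_t-P_t)P_b=P^q_t(P_b-P^q_b)+P^q_a-P_a\to0.$$
So $(P^q_t-P_t)P_u\to0$ for $u\ge b$, and by Vitali's theorem for all $u>0$. For a fixed generator $s$, it follows that
$$P^q_{t+s}-P_{t+s}=P^q_t(P^q_s-P_s)+(P^q_t-P_t)P_s\to0.$$
The points $t+s$ are dense in $(s,\infty)$. Apply Vitali's theorem again.

(b) Differentiating $u\mapsto P^q_{s+u}P_{s+t-u}$ gives
$$P^q_{s+t}P_s-P^q_sP_{s+t}=\int_0^tP^q_u\big(\dot P^q_sP_s-P^q_s\dot P_s\big)P_{t-u}\,du.$$
The bracket is bounded and tends to $\dot P_sP_s-P_s\dot P_s=0$. So the left side tends to zero. Together with $P^q_s\to P_s$, this yields $P^q_{2s+t}\to P_{2s+t}$ for all $t>0$. Vitali's theorem completes the proof. $\square$

**Whitening.** Write the polar decomposition $S=JC^{1/2}$. Since $S$ has dense range, $JJ^*=I$. Therefore $P_t=J^*A_tJ$ defines an element of $\mathfrak S$, with $\dot P_s=J^*LA_sJ$.

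List the operators $F$ supplied by Lemma C.1. At stage $q$, estimate $C$ and $S^*FS$, for the first $q$ listed operators, with $\epsilon=q^{-4}$. Call the estimates $\widehat C_q$ and $\widehat T_{F,q}$. By the Borel–Cantelli lemma, each error is almost surely $O(q^{-3})$.

Put $W_q=(C+1/q)^{-1/2}$ and $\widehat W_q=(\widehat C_q+1/q)^{-1/2}$. Both have norm at most $q^{1/2}$, and
$$\|\widehat W_q-W_q\|\le\tfrac12q^{3/2}\|\widehat C_q-C\|=O(q^{-3/2}).$$
By the spectral theorem, the contractions $SW_q$ and their adjoints converge strongly to $J$ and $J^*$. Consequently, almost surely,
$$\widehat W_q\widehat T_{F,q}\widehat W_q\to J^*FJ\quad\text{strongly}. \tag{11}$$
If $R_\mu$ is compact, so are $A_s$ and $LA_s$, and (11) holds in norm.

**Fitting a semigroup.** Associate to each member of $\mathfrak S$ the list of operators in the relevant case of Lemma C.2. For statement 2, give these lists a product metric that induces strong convergence on bounded sets. For statement 3, restrict to compact-valued members and use a product of norm metrics. In both cases the set of lists is separable, so we can fix a sequence of members whose lists are dense.

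Let $\widehat P^q$ be the member, among the first $q$, whose list is closest to the estimates in (11). Its list converges to that of $P$. Lemma C.2 and dominated convergence give
$$\widehat Y_q:=\int_0^\infty e^{-\mu t}\widehat P^q_t\,dt\to J^*R_\mu J$$
in the corresponding topology.

Set $\widehat G=\widehat W_q\widehat Y_q\widehat W_q$. Then $S\widehat GS^*\to JJ^*R_\mu JJ^*=R_\mu$ strongly, and in norm in the compact case. Given $n$ observations, use the latest stage $q\le n$ that they allow. $\square$

### C.5 Proof of Theorem 6.5

Put $p=\pi/(\pi-2\theta)$. The map $t\mapsto t^p$ sends $\Sigma_\theta$ conformally onto the right half-plane.

**Sufficiency.** Assume (5). We first show that a bounded analytic function on $\Sigma_\theta$ that vanishes on $\Gamma$ is zero. If $\Gamma$ has infinitely many points in a bounded interval, it has a positive accumulation point, because it is closed under addition. Otherwise (5) says that the points $s^p$ violate the Blaschke condition. Either way the function vanishes. Applying this one variable at a time gives the same statement for $\Gamma^m\subset\Sigma_\theta^m$.

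Fix functions $|h_j|\le1$ and regard them as multiplication operators through $o$. The moment
$$c(u)=\mathbb E\prod_{j=0}^mh_j(Y_{u_1+\dots+u_j})=\langle h_0A_{u_1}h_1\cdots A_{u_m}h_m,1\rangle_\pi$$
extends to an element of $\mathcal K$, the set of analytic functions on $\Sigma_\theta^m$ bounded by one. By Montel's theorem, $\mathcal K$ is compact for locally uniform convergence.

For integers $k_j\ge1$ and $\mu_j\ge0$, consider
$$\int e^{-\mu\cdot u}c(u)\,d\nu^{*k_1}(u_1)\cdots d\nu^{*k_m}(u_m). \tag{12}$$
This is the expectation of a bounded function of finitely many consecutive observations and gaps. Its empirical average is consistent, since $\int A_t\,d\nu(t)$ has norm less than one on centered functions.

The countably many functionals (12) are continuous on $\mathcal K$. They also separate its points. Indeed, by uniqueness of Laplace transforms, two functions with the same values (12) agree on the support of every product $\nu^{*k_1}\otimes\dots\otimes\nu^{*k_m}$. They therefore agree on $\Gamma^m$, and hence everywhere.

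A continuous injection of a compact space into a metric space has a continuous inverse on its image. So a minimum-distance fit in $\mathcal K$ to the empirical values of (12) is consistent.

**Necessity.** Suppose the series in (5) converges. Then
$$f(t)=\frac1{(1+t)^2}\prod_{s\in\Gamma\cup\{0\}}\frac{(1+s)^p-t^p}{(1+s)^p+t^p}$$
is a nonzero analytic function on $\Sigma_\theta$. It is square integrable for area measure, real on $(0,\infty)$, and zero on $1+(\Gamma\cup\{0\})$.

Let $E_0$ be the real Hilbert space of square-integrable analytic functions on $\Sigma_\theta$ that are real on $(0,\infty)$. For $t\in\Sigma_\theta$ we have $\Sigma_\theta+t\subset\Sigma_\theta$. So the translations $g\mapsto g(\cdot+t)$ form an analytic contraction semigroup on the complexification of $E_0$. It is weakly continuous at zero, hence strongly continuous. Its generator $D$ therefore has numerical range in $\mathbb C^-_\theta$.

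On $E=\mathbb R\oplus E_0$, define
$$B_\pm(x,g)=\big(-2x\pm\epsilon g'(1),\ Dg-2g\big).$$
Choose $\epsilon>0$ so that the bounded functional $g\mapsto\epsilon g'(1)$ has norm at most $\sin\theta$. The disc of radius $\sin\theta$ about $-1$ lies in $\mathbb C^-_\theta$, so the numerical range of $B_\pm$ lies in $\mathbb C^-_\theta-1$. Thus $T^\pm_t=e^{tB_\pm}$ is an analytic contraction semigroup on $\Sigma_\theta$, and $\|T^\pm_t\|\le e^{-t}$ for $t>0$.

We now use second quantization (see Janson, 1997, Chapter 4). Given a contraction semigroup $T_t$ on a separable real Hilbert space, there is a centered Gaussian family with
$$\mathbb E[Z_u(e)Z_{u+t}(e')]=\langle e,T_te'\rangle\qquad(t\ge0).$$
Its coordinates in an orthonormal basis form a stationary Markov process on $\mathbb R^{\mathbb N}$. The transfer operator acts as $T_t^{\otimes m}$ on the $m$th Wiener chaos. For $T^\pm$, these processes therefore have sector angle $\theta$ and satisfy (SG) with $w=1$.

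Observe $Y_t=(Z_t(e_1),Z_t(e_2))$, where $e_1=(1,0)$ and $e_2=(0,f)$, padded with zeros if $d>2$. Since $f(1)=0$,
$$T^\pm_te_1=e^{-2t}e_1,\qquad T^\pm_te_2=e^{-2t}\big(\pm\epsilon f(1+t),\ f(\cdot+t)\big).$$
The only covariance that depends on the sign is
$$\langle e_1,T^\pm_te_2\rangle=\pm\epsilon e^{-2t}f(1+t).$$
It vanishes on $\Gamma\cup\{0\}$, which almost surely contains every observed lag, but it is not identically zero. So the two processes $Y$ have different laws and produce identically distributed data.

**Finite support.** Suppose the support of $\nu$ is finite with rational rank $k$. Sums of $k$ independent support points show that $|\Gamma\cap[0,R]|\gtrsim R^k$ for large $R$. Conversely, the support generates a group isomorphic to $\mathbb Z^k$. Each element of $\Gamma\cap[0,R]$ is a sum of $O(R)$ support points, so its coordinates are $O(R)$.

Hence $|\Gamma\cap[0,R]|\asymp R^k$. The series in (5) diverges exactly when $p\le k$, that is, when $\theta\le\frac\pi2(1-\frac1k)$. $\square$
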